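# Norm Convergence of Two Relaxed CQ Algorithms with a Small Correction Step for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Zhang proved that two relaxed CQ algorithms with summable perturbations converge weakly for the consistent Multiple-sets Split Feasibility Problem (MSSFP) in Hilbert spaces. We show that an explicit correction, whose length is an arbitrarily small fraction of the current step, makes both algorithms converge in norm. The subdifferentials need not be bounded on bounded sets, and countably many constraints may be used in any order in which each occurs infinitely often. The correction has no fixed anchor. It stores earlier iterates, whose number tends to infinity as slowly as one wishes. Without perturbations, the iterates are Fejér monotone up to a single factor $1+\varepsilon$, and for finitely many constraints in almost cyclic order they keep the usual linear and Hölder rates under error bounds. For suitable parameters, the corrections lie in $\ell^s$ for every $s>1$. In infinite dimensions, no deterministic rule based on function values and subgradients at the iterates guarantees norm convergence to a solution with $s=1$.

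**Keywords:** multiple-sets split feasibility problem; relaxed CQ algorithm; norm convergence; bounded perturbation; Fejér monotonicity

**MSC:** 47J25; 65K05; 90C25

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. The Multiple-sets Split Feasibility Problem (MSSFP) of Censor et al. [1] asks for a point of

$$S=\{x\in\mathcal H_1 \mid x\in C_i\ (i\in I),\ Ax\in Q_j\ (j\in J)\},\tag{1}$$

where the sets $C_i$ and $Q_j$ are closed and convex. We allow $I$ and $J$ to be finite or countable. For one pair of sets, Byrne [2] introduced the CQ algorithm

$$x^{k+1}=P_C\big(x^k-\alpha_kA^*(\mathrm{Id}-P_Q)Ax^k\big).$$

For level sets of convex functions, Yang [3] replaced $C$ and $Q$ by half-spaces built from subgradients. Step sizes that avoid $\|A\|$ were studied by López et al. [4], Chen et al. [5] and Wen et al. [6].

Li and Zhang [7] added perturbations to these methods. Their first algorithm is

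$$\bar x^k=P_{C^k}\big(x^k-\alpha_k\nabla f_k(x^k)+e_1^k\big),\qquad x^{k+1}=P_{C^k}\big(x^k-\alpha_k\nabla f_k(\bar x^k)+e_2^k\big),$$

where $C^k$ relaxes one set $C_i$, $f_k$ measures the distance to the relaxed sets $Q_j$, and $\alpha_k$ comes from an Armijo search. Their main theorem gives weak convergence to a solution. It assumes that $S\ne\emptyset$, that $I$ and $J$ are finite, that the $C_i$ are used cyclically and all $Q_j$ at every step, that the subdifferentials are bounded on bounded sets, and that the perturbations are summable. They obtain the same conclusion for a self-adaptive step size.

Such methods need not converge in norm. This was shown for alternating projections by Hundal [8], and Cesàro means can fail as well (see Bauschke and Tung [9]). When the order is arbitrary, three subspaces suffice for a counterexample [10].

One remedy is anchoring. He et al. [11] considered the Halpern-type scheme

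$$x^{k+1}=t_ku+(1-t_k)y^k,\qquad t_k\to0,\quad \sum_k t_k=\infty,\tag{2}$$

where $y^k$ is a relaxed CQ step from $x^k$ that uses all constraints; see also [4]. The anchor $u$ can destroy linear convergence even on the real line (Example 2). Adaptive anchoring weights were studied in [12] for a fixed nonexpansive operator, but relaxed CQ steps are not nonexpansive in general.

A second remedy is to project $x^0$ onto outer approximations of $S$. The Haugazeau-type principle of Bauschke and Combettes [13] uses two half-spaces. It needs the weak cluster points to be solutions, which is usually ensured by restrictions on the order and on the subdifferentials. Methods that accumulate all cuts [14,15] solve a projection problem with a growing number of constraints. Methods of both kinds can move far away from a solution that they have almost reached (Example 3).

A third approach assumes regularity of the problem, which also yields rates [16,17]. For recent work on norm convergence and perturbation resilience with infinitely many operators, see [18].

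We take a different route. After the step of [7] has produced $y^k$ from $x^k$, we set $x^{k+1}=y^k+p^k$, where $p^k$ pulls slightly towards some earlier iterates. Given $\varepsilon\in(0,1]$, the correction satisfies $\|p^k\|\le\frac\varepsilon4\|y^k-x^k\|$. For consistent problems defined by real-valued lower semicontinuous convex functions, we prove the following.

1. Under summable perturbations, both algorithms converge **in norm** to a solution. No bound on the subdifferentials is assumed, and each of the countably many constraints only has to be used infinitely often (Theorems 1 and 2).
2. Without perturbations, $\|x^k-z\|\le(1+\varepsilon)\|x^m-z\|$ for all $k\ge m$ and $z\in S$. If there are finitely many constraints in almost cyclic order, the usual rates under error bounds hold too (Theorem 3).
3. For suitable parameters, $\sum_k\|p^k\|^s<\infty$ for all $s>1$. In infinite dimensions, no deterministic rule that sees only function values and subgradients at the iterates can guarantee norm convergence to a solution with summable corrections (Theorem 5).

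The third statement shows that some change to the algorithms of [7] is necessary. Ours needs no further evaluation of $A$ or of the constraints. Its cost is the storage and handling of $N_k$ vectors, where $N_k\to\infty$ arbitrarily slowly. Unlike anchored methods, it does not in general select the solution nearest to a given point.

Averaging earlier iterates is an old idea, found in generalized Mann iterations [19] and in the Lookahead method [20]. To our knowledge, the rule that selects the weights here is new, as is the resulting principle (Proposition 1), which gives norm convergence with no continuity or demiclosedness assumption on the steps.

Section 2 collects standard facts. Section 3 presents the correction, the algorithms and their convergence. Section 4 treats bounded perturbations, and Section 5 compares the methods on three examples.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $P_K$ is the metric projection onto a nonempty closed convex set $K$, and $t_+=\max\{t,0\}$. We call $K$ a cone with vertex $v$ if $K-v$ is a convex cone.

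**Lemma 1** ([21])**.** *The projection $P_K$ is nonexpansive, and the following hold.*

*(i) If $y=P_K(u-g)$ and $z\in K$, then $\|y-z\|^2\le\|u-z\|^2-\|y-u\|^2-2\langle g,y-z\rangle$.*

*(ii) If $K$ is a cone with vertex $v$, then $\|P_Kx-v\|^2=\|x-v\|^2-\|x-P_Kx\|^2$.*

*(iii) If finitely many numbers $t_i\ge0$ have sum $t>0$ and $\bar a=t^{-1}\sum_it_ia_i$, then for every $z$,*

$$\sum_it_i\|a_i-z\|^2=t\|\bar a-z\|^2+\sum_it_i\|a_i-\bar a\|^2.$$

**Lemma 2** ([21])**.** *A lower semicontinuous convex function $c:\mathcal H\to\mathbf R$ is locally Lipschitz. Its subdifferential $\partial c$ is nonempty at every point and is locally bounded.*

In infinite dimensions, $\partial c$ need not be bounded on bounded sets. An example on $\ell^2$ is $c(x)=\sum_{n\ge1}x_n^{2n}$.

## 3. Algorithms and Their Convergence

### 3.1. The Correction Step

Fix $\varepsilon\in(0,1]$, weights $w_n>0$ with $\sum_{n\ge1}w_n\le\varepsilon/6$, thresholds $\delta_n>0$ with $\delta_n\to0$, and a nondecreasing sequence of positive integers $N_k\to\infty$. One possible choice is

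$$w_n=\frac{\varepsilon}{6\cdot2^n},\qquad\delta_n=\frac1n.\tag{3}$$

At iteration $k$ we keep *checkpoints* $(a_n^k,r_n^k)\in\mathcal H\times[0,\delta_n)$ for $1\le n\le N_k$. A checkpoint that first appears at iteration $k$, including $k=0$, starts as $(x^k,0)$. Sums over $n$ at iteration $k$ run over $n\le N_k$.

**Correction step.** Given $x^k$ and a proposed point $y^k$, put $d_k=\|y^k-x^k\|$ and

$$\hat r_n^k=\min\Big\{\delta_n,\ \max\big\{r_n^k,\ \|y^k-a_n^k\|+\tfrac14d_k\big\}\Big\},\qquad \tau_n^k=w_n\frac{\hat r_n^k-r_n^k}{\delta_n},$$

$$m_n^k=w_n\Big(1-\frac{r_n^k}{\delta_n}\Big),\qquad M_k=1-\sum_nm_n^k.$$

Set

$$x^{k+1}=\frac{M_ky^k+\sum_n\tau_n^ka_n^k}{M_k+\sum_n\tau_n^k},\qquad p^k=x^{k+1}-y^k.\tag{4}$$

If $\hat r_n^k<\delta_n$, let $(a_n^{k+1},r_n^{k+1})=(a_n^k,\hat r_n^k)$. Otherwise, *renew* checkpoint $n$ by setting $(a_n^{k+1},r_n^{k+1})=(x^{k+1},0)$.

Thus checkpoint $n$ holds a small mass $m_n^k$ at an earlier iterate. It returns part of that mass to the current point whenever the ball around it has to be enlarged.

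**Proposition 1.** *Let $\{x^k\}$ be generated by the correction step from arbitrary proposals $y^k\in\mathcal H$. Then*

*(i) $\|p^k\|\le\frac\varepsilon4\|y^k-x^k\|$ for all $k$.*

*Suppose further that a point $z$ and a summable sequence $\sigma_k\ge0$ satisfy*

$$\|y^k-z\|\le\|x^k-z\|+\sigma_k\qquad(k\ge0),\tag{5}$$

*and put $R_m=\|x^m-z\|+\sum_{k\ge m}\sigma_k$. Then*

*(ii) $\|x^k-z\|\le(1+\varepsilon)R_m$ whenever $k\ge m$;*

*(iii) checkpoint $n$ is renewed at most $300R_0^2/(w_n\delta_n^2)$ times, and $\{x^k\}$ converges in norm;*

*(iv) for the parameters (3), $\sum_k\|p^k\|^s<\infty$ for every $s>1$;*

*(v) if all $\sigma_k$ vanish, then for every $m$,*

$$\sum_{k\ge m}\big(\|x^k-z\|^2-\|y^k-z\|^2\big)\le(1+5\varepsilon)\|x^m-z\|^2.$$

**Proof.** Write $p^k=\sum_np_n^k$, where $p_n^k=\tau_n^k(a_n^k-y^k)/(M_k+\sum_{n'}\tau_{n'}^k)$. Since $5/6\le1-\varepsilon/6\le M_k\le1$,

$$\|p_n^k\|\le\tfrac65\,\tau_n^k\|y^k-a_n^k\|.\tag{6}$$

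Put $h_n^k=\big(\|y^k-a_n^k\|+\frac14d_k-r_n^k\big)_+$. We have

$$\tau_n^k\|y^k-a_n^k\|\le w_nh_n^k.\tag{7}$$

If $\|y^k-a_n^k\|\le\delta_n$, this follows from $\hat r_n^k-r_n^k\le h_n^k$. Otherwise $\hat r_n^k=\delta_n$, and the left side equals $w_n(1-r_n^k/\delta_n)\|y^k-a_n^k\|\le w_n(\|y^k-a_n^k\|-r_n^k)$.

(i) We prove (i) by induction, together with

$$\|x^k-a_n^k\|\le r_n^k.\tag{8}$$

Inequality (8) holds for new and renewed checkpoints. If it holds at iteration $k$, then $h_n^k\le\frac54d_k$, so (6) and (7) give $\|p^k\|\le\frac32d_k\sum_nw_n\le\frac\varepsilon4d_k$. For a checkpoint that is not renewed, we then get $\|x^{k+1}-a_n^k\|\le\|y^k-a_n^k\|+\frac14d_k\le r_n^{k+1}$.

(ii) Fix $m<K$. Let $B$ be the largest of the numbers $\|x^k-z\|$ for $m\le k\le K$ and $\|y^k-z\|$ for $m\le k<K$. Call a pair $(n,k)$ with $m\le k<K$ *old* if $n\le N_m$ and checkpoint $n$ was not renewed in iterations $m,\dots,k-1$. For such a pair, $a_n^k=a_n^m$.

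For fixed $n\le N_m$, the old pairs form an interval $m\le k\le k'$, and $r_n^{k+1}=r_n^k+h_n^k$ for $m\le k<k'$. By (8) at iteration $m$,

$$\sum_{k=m}^{k'}h_n^k=\max_{m\le k\le k'}\big(\|y^k-a_n^m\|+\tfrac14d_k-r_n^m\big)_+\le\max_{m\le k\le k'}\big(\|y^k-x^m\|+\tfrac14d_k\big)\le\tfrac52B.$$

Also $\sum_{k=m}^{k'}\tau_n^k\le w_n$. Summing over $n$ and using (6) and (7), we obtain

$$\sum_{\rm old}\tau_n^k\le\frac\varepsilon6,\qquad\sum_{\rm old}\tau_n^k\|y^k-a_n^k\|\le\frac{5\varepsilon}{12}B,\qquad\sum_{\rm old}\|p_n^k\|\le\frac\varepsilon2B.\tag{9}$$

If $(n,k)$ is not old, then $a_n^k$ is one of $x^{m+1},\dots,x^k$. Hence $x^{k+1}-\sum_{n:(n,k)\text{ old}}p_n^k$ is a convex combination of $y^k$ and these iterates. With $B_k=\max_{m\le i\le k}\|x^i-z\|$, condition (5) gives

$$\|y^k-z\|\le B_k+\sigma_k,\qquad B_{k+1}\le B_k+\sigma_k+\sum_{n:(n,k)\text{ old}}\|p_n^k\|.$$

Therefore $B\le R_m+\frac\varepsilon2B$, and

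$$B\le\frac{R_m}{1-\varepsilon/2}\le(1+\varepsilon)R_m.\tag{10}$$

This proves (ii). It also shows that all $x^k$, $y^k$ and $a_n^k$ lie within $2R_0$ of $z$.

(iii) Define

$$E_k=M_k\|x^k-z\|^2+\sum_nm_n^k\|a_n^k-z\|^2,\qquad g_k=\|x^k-z\|^2-\|y^k-z\|^2.$$

The masses in $E_k$ sum to one. A checkpoint that is not renewed keeps the mass $m_n^k-\tau_n^k$. For a renewed checkpoint this difference is zero, and all new and renewed checkpoints are located at $x^{k+1}$. Thus

$$E_{k+1}=\Big(M_k+\sum_n\tau_n^k\Big)\|x^{k+1}-z\|^2+\sum_n(m_n^k-\tau_n^k)\|a_n^k-z\|^2.$$

Lemma 1 (iii), applied to (4), yields

$$E_{k+1}+M_kg_k+\sum_n\tau_n^k\|a_n^k-x^{k+1}\|^2\le E_k.\tag{11}$$

Since $E_0=\|x^0-z\|^2$ and $g_k\ge-4R_0\sigma_k$, it follows that

$$\sum_k\sum_n\tau_n^k\|a_n^k-x^{k+1}\|^2\le4R_0^2.\tag{12}$$

Suppose that $\tau_n^k>0$, and write $t=\|y^k-a_n^k\|$ and $\hat r=\hat r_n^k$. Then $r_n^k<\hat r\le t+\frac14d_k$, while (8) gives $d_k\le t+\hat r$. Hence $t\ge\frac35\hat r$, and by (i),

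$$\|a_n^k-x^{k+1}\|\ge t-\tfrac14d_k\ge\tfrac34t-\tfrac14\hat r\ge\tfrac15\hat r.$$

From the creation or a renewal of checkpoint $n$ to its next renewal, the intervals $[r_n^k,\hat r_n^k]$ cover $[0,\delta_n]$. The contribution of that period to (12) is therefore at least

$$\frac{w_n}{25\delta_n}\sum_k(\hat r_n^k-r_n^k)(\hat r_n^k)^2\ge\frac{w_n}{25\delta_n}\int_0^{\delta_n}r^2\,dr=\frac{w_n\delta_n^2}{75}.$$

This proves the bound on the number of renewals. In particular, $a_n^k$ is eventually constant for each $n$. By (8), a tail of $\{x^k\}$ lies in a ball of radius $\delta_n$. As $\delta_n\to0$, the sequence is Cauchy.

(iv) Set $p_n^k=0$ and $\tau_n^k=0$ for $n>N_k$. By (6), $\|p_n^k\|\le5R_0\tau_n^k$. Moreover $\tau_n^k\le w_n$, and (iii) gives $\sum_k\tau_n^k\le300R_0^2\delta_n^{-2}+1$. For the parameters (3), Minkowski's inequality gives

$$\Big(\sum_k\|p^k\|^s\Big)^{1/s}\le5R_0\sum_{n\ge1}w_n^{1-1/s}\big(300R_0^2n^2+1\big)^{1/s}<\infty.$$

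(v) We use the notation of (ii). The mass of checkpoint $n\le N_m$ that still remains at $a_n^m$ at iteration $K$ is $m_n^m-\sum_{k:(n,k)\text{ old}}\tau_n^k$. Keeping only these masses in $E_K$ and summing (11), we find

$$\sum_{k=m}^{K-1}M_kg_k\le\|x^m-z\|^2+\sum_{\rm old}\tau_n^k\big(\|a_n^k-z\|^2-\|a_n^k-x^{k+1}\|^2\big).$$

The expression in parentheses equals

$$\|y^k-z\|^2-\|y^k-x^{k+1}\|^2+2\langle a_n^k-y^k,x^{k+1}-z\rangle,$$

which is at most $B^2+2B\|y^k-a_n^k\|$. By (9) and (10),

$$\sum_{k=m}^{K-1}M_kg_k\le\|x^m-z\|^2+\varepsilon B^2\le(1+4\varepsilon)\|x^m-z\|^2.$$

Here $g_k\ge0$, $M_k\ge1-\varepsilon/6$ and $(1+4\varepsilon)/(1-\varepsilon/6)\le1+5\varepsilon$. Letting $K\to\infty$ completes the proof. □

### 3.2. The Two Algorithms

At iteration $k$ we select an index $i_k\in I$ and a finite set $J_k\subset J$. These selections and the perturbations $e_0^k,e_1^k,e_2^k\in\mathcal H_1$ may depend on the preceding iterates. We make four assumptions.

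**(H1)** The solution set $S$ is nonempty.

**(H2)** $C_i=\{x\mid c_i(x)\le0\}$ and $Q_j=\{y\mid q_j(y)\le0\}$, where $c_i$ and $q_j$ are real-valued, convex and lower semicontinuous.

**(H3)** Each $i\in I$ equals $i_k$ for infinitely many $k$, and each $j\in J$ belongs to infinitely many $J_k$.

**(H4)** $\sum_k(\|e_0^k\|+\|e_1^k\|+\|e_2^k\|)<\infty$.

Choose $\xi^k\in\partial c_{i_k}(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$ for $j\in J_k$, and let

$$C^k=\{x\mid c_{i_k}(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_j^k=\{y\mid q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle\le0\}.$$

Then $C_{i_k}\subset C^k$ and $Q_j\subset Q_j^k$. Fix weights $\beta_j>0$ with finite sum, and define

$$f_k(x)=\frac12\sum_{j\in J_k}\beta_j\operatorname{dist}(Ax,Q_j^k)^2,\qquad\nabla f_k(x)=\sum_{j\in J_k}\beta_jA^*(\mathrm{Id}-P_{Q_j^k})Ax.$$

Let $L>0$ satisfy $L\ge\|A\|^2\sum_j\beta_j$. Then $\nabla f_k$ is $L$-Lipschitz. For $z\in S$ and all $x,x'$,

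$$\langle\nabla f_k(x),x-z\rangle\ge2f_k(x),\qquad\|\nabla f_k(x)\|^2\le2Lf_k(x),\qquad f_k(x)\le2f_k(x')+L\|x-x'\|^2.\tag{13}$$

These follow, respectively, from the firm nonexpansiveness of $\mathrm{Id}-P_{Q_j^k}$, the Cauchy–Schwarz inequality and the triangle inequality.

**Algorithm 1** (Armijo line search with perturbations and correction)**.** Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x^0\in\mathcal H_1$. Put $u^k=x^k+e_0^k$ and

$$\bar x^k=P_{C^k}\big(u^k-\alpha_k\nabla f_k(u^k)+e_1^k\big),$$

where $\alpha_k$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which

$$\alpha_k\|\nabla f_k(u^k)-\nabla f_k(\bar x^k)\|\le\mu\|u^k-\bar x^k\|.\tag{14}$$

Compute

$$y^k=P_{C^k}\big(u^k-\alpha_k\nabla f_k(\bar x^k)+e_2^k\big),$$

and obtain $x^{k+1}$ from the correction step.

Taking finite $I$ and $J$, cyclic $i_k$, $J_k=J$, $e_0^k=0$ and $x^{k+1}=y^k$ gives Algorithm 1 of [7]. The next lemma is a form of the usual extragradient estimate, as used in [5,7].

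**Lemma 3.** *Assume (H1) and (H2). The line search terminates, and $\alpha_k\ge\min\{\gamma,\mu l/L\}$. Put $\hat y^k=P_{C^k}(u^k-\alpha_k\nabla f_k(\bar x^k))$ and $\chi=\sqrt{2/(1-\mu)}$. There is $\kappa>0$ such that, for all $k$ and all $z\in S$,*

$$\|\hat y^k-z\|^2+\kappa\big(\|\hat y^k-u^k\|^2+f_k(u^k)\big)\le\|u^k-z\|^2+\chi^2\|e_1^k\|^2.\tag{15}$$

**Proof.** Every trial step not exceeding $\mu/L$ satisfies (14), which proves the first claim. We now omit the index $k$. Two applications of Lemma 1 (i) give

$$\begin{aligned}\|\hat y-z\|^2&\le\|u-z\|^2-\|\hat y-u\|^2-2\alpha\langle\nabla f(\bar x),\hat y-z\rangle,\\ \|\bar x-\hat y\|^2&\le\|u-\hat y\|^2-\|\bar x-u\|^2-2\langle\alpha\nabla f(u)-e_1,\bar x-\hat y\rangle.\end{aligned}$$

Put $V=\|\bar x-u\|^2+\|\hat y-\bar x\|^2$. Adding these inequalities and using (13) and (14), we get

$$\begin{aligned}\|\hat y-z\|^2&\le\|u-z\|^2-V+2\alpha\langle\nabla f(u)-\nabla f(\bar x),\hat y-\bar x\rangle-2\alpha\langle\nabla f(\bar x),\bar x-z\rangle+2\langle e_1,\bar x-\hat y\rangle\\&\le\|u-z\|^2-(1-\mu)V-4\alpha f(\bar x)+2\|e_1\|\sqrt V\\&\le\|u-z\|^2-\tfrac{1-\mu}2V-4\alpha f(\bar x)+\chi^2\|e_1\|^2.\end{aligned}$$

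By (13), $\|\hat y-u\|^2+f(u)\le(2+L)V+2f(\bar x)$. The lower bound on $\alpha$ now gives (15). □

**Theorem 1.** *Under (H1)–(H4), the sequence $\{x^k\}$ of Algorithm 1 converges in norm to a point of $S$. With $\sigma_k=\|e_0^k\|+\chi\|e_1^k\|+\|e_2^k\|$, it satisfies*

$$\|x^k-z\|\le(1+\varepsilon)\Big(\|x^m-z\|+\sum_{i\ge m}\sigma_i\Big)\qquad(k\ge m,\ z\in S).\tag{16}$$

*The corrections satisfy $\|p^k\|\le\frac\varepsilon4\|y^k-x^k\|$. For the parameters (3), $\sum_k\|p^k\|^s<\infty$ for every $s>1$.*

**Proof.** Let $z\in S$. Since $\|y^k-\hat y^k\|\le\|e_2^k\|$, inequality (15) implies (5). Proposition 1 gives all the stated estimates and shows that $x^k\to x^*$ in norm for some $x^*$. It remains to prove that $x^*\in S$.

By Proposition 1 (i), $d_k\le\frac43\|x^{k+1}-x^k\|\to0$. Thus $y^k$, $\hat y^k$ and $u^k$ also converge to $x^*$, and (15) gives $f_k(u^k)\to0$.

Fix $i\in I$. Whenever $i_k=i$, the inclusion $y^k\in C^k$ implies

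$$c_i(x^k)\le\|\xi^k\|\,d_k.\tag{17}$$

There are infinitely many such $k$. The corresponding $\xi^k$ are bounded, because $x^k\to x^*$ and $\partial c_i$ is locally bounded. Hence $c_i(x^*)\le0$.

Fix $j\in J$. Whenever $j\in J_k$, the definition of $Q_j^k$ gives

$$q_j(Ax^k)\le\|\eta_j^k\|\operatorname{dist}(Ax^k,Q_j^k)\le\|\eta_j^k\|\Big(\sqrt{2f_k(u^k)/\beta_j}+\|A\|\|e_0^k\|\Big).\tag{18}$$

These $\eta_j^k$ are bounded for the same reason, so $q_j(Ax^*)\le0$. Therefore $x^*\in S$. □

We turn to the self-adaptive step size of [4].

**Algorithm 2** (Self-adaptive step size with perturbations and correction)**.** Fix $x^0\in\mathcal H_1$ and $\rho_k\in(0,4)$ with $\inf_k\rho_k(4-\rho_k)>0$. Put $u^k=x^k+e_0^k$ and

$$y^k=P_{C^k}\big(u^k-\alpha_k\nabla f_k(u^k)+e_2^k\big),\qquad\alpha_k=\frac{\rho_kf_k(u^k)}{\|\nabla f_k(u^k)\|^2},$$

with $\alpha_k=0$ if the gradient vanishes. Obtain $x^{k+1}$ from the correction step. For this algorithm we set $e_1^k=0$.

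**Theorem 2.** *Under (H1)–(H4), all conclusions of Theorem 1 hold for Algorithm 2, with $\sigma_k=\|e_0^k\|+\|e_2^k\|$.*

**Proof.** Omit the index $k$, and put $v=u-\alpha\nabla f(u)$, $\hat y=P_{C^k}v$ and $\Delta=f(u)^2/\|\nabla f(u)\|^2$. If $\nabla f(u)=0$, then $f(u)=0$ by (13), and we put $\Delta=0$. For $z\in S$, Lemma 1 (i) and (13) give

$$\|\hat y-z\|^2+\|\hat y-v\|^2\le\|v-z\|^2\le\|u-z\|^2-\rho(4-\rho)\Delta.$$

Moreover, $\|v-u\|^2\le16\Delta$ and $f(u)\le2L\Delta$. Thus (15) holds with some $\kappa>0$ and without its last term. The proof of Theorem 1 now applies. □

### 3.3. Rates of Convergence

The orders of convergence below are the usual ones for Fejér monotone methods under error bounds [16,17]. The algorithms do not need to know whether an error bound holds.

**Theorem 3.** *Assume (H1) and (H2). Let $I$ and $J$ be finite, let every index be selected in every $T$ consecutive iterations, and let all perturbations vanish. Put $\Phi(x)=\max_{i,j}\{0,c_i(x),q_j(Ax)\}$. For each run of Algorithm 1 or 2, there is a constant $K_0$ such that*

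$$\sum_{k\ge m}\Phi(x^k)^2\le K_0\operatorname{dist}(x^m,S)^2\qquad(m\ge0).\tag{19}$$

*Suppose also that $\operatorname{dist}(x,S)\le K_1\Phi(x)^\theta$ near the limit $x^*$, where $0<\theta\le1$. If $\theta=1$, then $\|x^k-x^*\|=O(b^k)$ for some $b\in(0,1)$. If $\theta<1$, then $\|x^k-x^*\|=O\big(k^{-\theta/(2-2\theta)}\big)$.*

**Proof.** The set $\{x^k\}\cup\{x^*\}$ and its image under $A$ are compact. By Lemma 2, the functions $c_i$ and $q_j$ are Lipschitz on these respective sets and have bounded subdifferentials there.

Each constraint is selected at some $k'\in[k,k+T-1]$, and $\|x^k-x^{k'}\|\le\frac54\sum_{n=k}^{k+T-1}d_n$. Applying (17) or (18) at $k'$, we find a constant $K'$ with

$$\Phi(x^k)^2\le K'\sum_{n=k}^{k+T-1}\big(d_n^2+f_n(x^n)\big).$$

By (15) and Proposition 1 (v) with $z=P_Sx^m$,

$$\kappa\sum_{n\ge m}\big(d_n^2+f_n(x^n)\big)\le(1+5\varepsilon)\operatorname{dist}(x^m,S)^2.$$

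This proves (19).

Put $D_k=\operatorname{dist}(x^k,S)$. Choose $m_0$ such that $D_{m_0}\le1$ and the error bound holds at $x^k$ for $k\ge m_0$. Then $\sum_{k\ge m}D_k^{2/\theta}\le K_2D_m^2$ for $m\ge m_0$ and a constant $K_2$. If $D_m\le t$, at most $K_3t^{2-2/\theta}$ indices $k\ge m$ can therefore satisfy $D_k>t/2$, where $K_3=2^{2/\theta}K_2$. By induction there are indices $m_n\ge m_0$ with

$$D_{m_n}\le2^{-n},\qquad m_n\le m_0+K_3\sum_{i=0}^{n-1}2^{i(2/\theta-2)}.$$

Inequality (16) with $z=P_Sx^{m_n}$ gives $\|x^k-x^*\|\le4\cdot2^{-n}$ for $k\ge m_n$. Both rates follow. □

## 4. The Bounded Perturbation Resilience

### 4.1. Resilience in Norm and Inertial Terms

A *bounded perturbation* is a sequence $\lambda_kv^k$, where $\lambda_k\ge0$, $\sum_k\lambda_k<\infty$ and $\{v^k\}$ is bounded. The following result is the norm-convergent counterpart of Theorems 3–6 of [7].

**Theorem 4.** *Assume (H1)–(H3), and let $\lambda_k\ge0$ be summable. Algorithms 1 and 2 converge in norm to a point of $S$ in each of the following cases.*

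*(i) $e_0^k=\lambda_kv^k$ with $\{v^k\}$ bounded, and $e_1^k=e_2^k=0$.*

*(ii) Each perturbation is either zero or the inertial term*

$$\frac{\lambda_k(x^k-x^{k-1})}{\max\{1,\|x^k-x^{k-1}\|\}},\qquad x^{-1}=x^0.$$

**Proof.** In both cases the perturbations have norm $O(\lambda_k)$. Hence (H4) holds, and Theorems 1 and 2 apply. □

### 4.2. Summable Corrections Do Not Suffice

One may ask whether the correction could itself be a bounded perturbation. Consider one constraint $C=\{x\mid c(x)\le0\}$, the trivial output constraint $q\equiv-1$, and no perturbations. Both algorithms then propose $y^k=P_{C^k}x^k$. A *correction rule* is any map that assigns a vector $p^k$ to each history $(x^i,c(x^i),\xi^i)_{i\le k}$. It generates

$$x^{k+1}=P_{C^k}x^k+p^k.\tag{20}$$

The step (4) is such a rule.

**Theorem 5.** *Let $\mathcal H$ be infinite-dimensional. For every correction rule and every $x^0\in\mathcal H$, there are a $1$-Lipschitz convex function $c$ with $C\ne\emptyset$ and a choice of subgradients for which either $\sum_k\|p^k\|=\infty$ or the sequence (20) does not converge in norm to a point of $C$.*

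The proof combines a resisting oracle [22] with slow rotations through orthogonal directions, an idea from Hundal's example [8].

**Proof.** We construct nested closed convex sets $K_1\supset K_2\supset\cdots$ with nonempty intersection and weights $b_\nu\in(0,1]$. The function will be

$$c=\sup_\nu b_\nu\operatorname{dist}(\cdot,K_\nu).$$

It is finite, convex and $1$-Lipschitz, and $C=\bigcap_\nu K_\nu$. As before, $d_k=\|y^k-x^k\|$.

*Phases.* A phase with set $K$ and tolerance $\eta>0$ proceeds as follows. Append $K$ to the list, with a weight $b$ so small that $b\operatorname{dist}(x^i,K)$ does not exceed the value reported at any earlier iterate $x^i$. While the current iterate satisfies $\operatorname{dist}(x^k,K)>\eta$, report the maximum of the terms listed so far and the gradient of a term attaining it. The rule then produces $x^{k+1}$.

All reported values are positive, so the weights can be chosen as required. Every report remains a correct value and subgradient of the final function $c$. Also, $y^k$ is the projection of $x^k$ onto a listed set, and that set contains $K$. If a phase never ends, then $C=K$ and the theorem holds. We may thus assume that every phase ends.

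Let $D$ be the distance to $K$ at the start of a phase, attained at $\zeta\in K$, and let $\Pi$ be the sum of $\|p^k\|$ over the phase. By Lemma 1 (i), the quantity $(\|x^k-\zeta\|^2+\sum_{i<k}d_i^2)^{1/2}$, with $i$ restricted to the phase, increases by at most $\|p^k\|$ in iteration $k$. Hence

$$\sum_{\rm phase}d_k^2\le(D+\Pi)^2\le2D^2+2\Pi^2.\tag{21}$$

*Rounds.* We group the phases into rounds $m=1,2,\dots$. Every unit vector $g$ chosen below is taken orthogonal to all previously chosen ones and to all iterates generated so far. Round $m$ starts with a closed affine subspace $G$, defined by prescribing $\langle x,g\rangle$ for the finitely many vectors $g$ of earlier rounds. All earlier sets will be cones with vertex at every point of $G$. In the first round, $G=\mathcal H$.

Put $r=1/m$ and $\omega_n=2^{-n-10}\pi$. First run a phase with set $G$ and tolerance $r\omega_1$, ending at an iterate $x^{k_0}$. Choose $g_1$ and put $s_1(x)=\langle x,g_1\rangle+r$.

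Then perform stages $n=1,2,\dots$. At the start of stage $n$, choose $g_{n+1}$ and put $s_{n+1}(x)=\langle x,g_{n+1}\rangle$. For $0\le j\le2^{n+9}$, let $K(n,j)$ consist of the points $x\in G$ such that $s_1(x)=\dots=s_{n-1}(x)=0$ and

$$(s_n(x),s_{n+1}(x))\in\{t(\cos\psi,\sin\psi)\mid t\ge0,\ j\omega_n\le\psi\le\pi/2\}.$$

These sets are closed, convex and nested. Stage $n$ consists of the phases with sets $K(n,j)$, $j=1,\dots,2^{n+9}$, each with tolerance $r\omega_{n+1}$.

End the round as soon as a phase ends with the sum of $\|p^k\|$ since $k_0$ exceeding $r/10$. If this happens in stage $n$, the next round uses

$$G'=\{x\in G\mid s_1(x)=\dots=s_{n+1}(x)=0\}.$$

Every listed set contains $G'$ and is a cone with vertex at each point of $G'$, as required.

*Case 1: every round ends.* Then $\sum_k\|p^k\|\ge\sum_m1/(10m)=\infty$. The set $C$ is defined by $\langle x,g\rangle=-1/m$ when $g$ is the first vector of round $m$, and by $\langle x,g\rangle=0$ for the other chosen vectors. These vectors are orthonormal and $\sum_mm^{-2}<\infty$, so $C\ne\emptyset$.

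*Case 2: some round never ends.* Then $\sum_{k\ge k_0}\|p^k\|\le r/10$ and

$$C=\{x\in G\mid s_n(x)=0\text{ for all }n\}.$$

This set contains $z=P_Gx^{k_0}-rg_1$. Projections onto listed sets do not increase the distance to $z$, so $\|x^k-z\|\le r+r\omega_1+r/10\le2r$ for $k\ge k_0$.

At the start of the phase for $K(n,j)$, the current iterate is within $r\omega_n$ of $K(n,j-1)$. For $j>1$ this follows from the tolerance. For $j=1$, project the iterate onto the preceding set, which is $G$ or $K(n-1,2^{n+8})$. That set is invariant under translation along $g_{n+1}$, so the projection has $s_{n+1}=0$. It also has $s_n\ge0$ (indeed $s_1=r$ when $n=1$), and hence lies in $K(n,0)$.

The nearest point of $K(n,j-1)$ is within $2r$ of $z$. A rotation of its coordinates $(s_n,s_{n+1})$ through an angle at most $\omega_n$ carries it into $K(n,j)$. Thus $D\le3r\omega_n$ in this phase, and (21) gives

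$$\sum_{k\ge k_0}d_k^2\le18r^2\sum_{n\ge1}2^{n+9}\omega_n^2+\frac{r^2}{50}=\Big(\frac{9\pi^2}{1024}+\frac1{50}\Big)r^2<\frac{r^2}8.$$

Let $v\in C$ and $t_k=\|x^k-v\|$. Since $s_1(x^{k_0})=r$, we have $t_{k_0}\ge r$. Every listed set is a cone with vertex $v$. As long as $t_k\ge r/2$, Lemma 1 (ii) yields

$$t_{k+1}\ge\sqrt{t_k^2-d_k^2}-\|p^k\|\ge t_k-\frac{2d_k^2}r-\|p^k\|.$$

By induction, $t_k\ge r-r/4-r/10>r/2$. Hence $\operatorname{dist}(x^k,C)\ge r/2$ for all $k\ge k_0$.

Finally, the round contains infinitely many iterations. Otherwise the last iterate would meet all later tolerances and would belong to $C$, contrary to this bound. The sequence is therefore fully defined and stays away from $C$. □

## 5. Examples

In these examples the output constraint is trivial and there are no perturbations.

**Example 1** (Arbitrary order)**.** Every infinite-dimensional Hilbert space contains closed subspaces $C_1,C_2,C_3$ such that, for some starting point and some order, the successive projections do not converge in norm [10]. Each index occurs infinitely often in that order, by von Neumann's theorem for two subspaces. Take $c_i=\operatorname{dist}(\cdot,C_i)$, so that $y^k=P_{C_{i_k}}x^k$. By Theorem 1, the corrected sequence converges in norm for the same order and every $\varepsilon\in(0,1]$. Its limit is $P_Sx^0$, because all iterates remain in $x^0+S^\perp$.

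**Example 2** (Comparison with anchoring)**.** Let $\mathcal H_1=\mathbf R$ and $c(x)=|x|$, so that $y^k=0$. The anchored scheme (2) with these proposals and $u\ne0$ gives $x^{k+1}=t_ku$. This cannot converge linearly, since $\sum_kt_k=\infty$. Our iterates satisfy $|x^{k+1}|\le\frac\varepsilon4|x^k|$.

**Example 3** (Comparison with outer approximation)**.** In $\mathbf R^2$, let $x^0=0$, $t>0$ and

$$C_1=\{x\mid x_2\ge1\},\qquad C_2=\{x\mid tx_1+x_2\ge1+t^2\}.$$

A Haugazeau-type or cumulative method that begins with the cut $C_1$ has $x^1=(0,1)$ and converges to $P_Sx^0=(t,1)$. For $z=(0,1+t^2)\in S$,

$$\|x^1-z\|=t^2,\qquad\|P_Sx^0-z\|\ge t.$$

Letting $t\to0$ shows that these methods do not satisfy (16) with any universal constant in place of $1+\varepsilon$.

## 6. Conclusions

For the consistent MSSFP, a correction of arbitrarily small relative size turns the weak convergence theorems of [7] into norm convergence theorems. It also removes the bound on the subdifferentials, the cyclic order and the finiteness of the families of constraints. Resilience to summable perturbations is retained, as are the usual rates in the setting of Theorem 3. The corrections can be chosen in every $\ell^s$ with $s>1$, while Theorem 5 excludes $s=1$ for deterministic rules in infinite dimensions. We do not know whether Proposition 1 can be achieved with a bounded number of stored vectors.
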